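# How Far Facet Characterizations of Cut and Node Cut Inequalities Extend in Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a cut or node cut inequality defines a facet of a full-dimensional survivable network polytope. Stoer answered this question for edge connectivity with equal node types. We show that for node connectivity it is NP-complete, even for a degree inequality in a simple graph with node types $k-1$ and $k$, where $k$ is part of the input. We also construct instances in which the known necessary condition for a facet holds, although every feasible network exceeds the right-hand side by a factor $\Omega(\log k)$. The hardness requires both node connectivity and unequal types. For edge connectivity with arbitrary types in connected graphs, and for node connectivity with equal types, we give complete characterizations and polynomial-time tests.

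## 1 Introduction

The standard integer programs for survivable network design are built from cut inequalities and, when nodes may fail, node cut inequalities. This paper is concerned with deciding which of them define facets of the polytopes $k\mathrm{ECON}(G;r)$ and $k\mathrm{NCON}(G;r)$.

Grötschel and Monma [GM90] gave some sufficient and some necessary conditions. Node types at most two were treated completely in [GMS92b]. For edge connectivity with all types equal to $k$, Stoer [S92] found a characterization that counts the "deficits" of disjoint node sets on the two sides of the cut. She also proved that a similar count is necessary for node cut inequalities. Grötschel, Monma and Stoer present these results as Theorems (3.4) and (3.6) of [GMS92]. They record that no general characterization is known for cut inequalities with arbitrary types, or for node cut inequalities. Later polyhedral work is surveyed in [KM05]; see also [AMMT25] for types at most three. We know of no later answer to either question.

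In this paper, we determine how far Stoer's theorem extends. All polytopes are assumed to be full-dimensional.

- For node connectivity with types $k-1$ and $k$, where $k$ is part of the input, recognizing facets among these inequalities is NP-complete (Theorem (4.4)). A violated deficit count is a short proof that an inequality does not define a facet. So no characterization of that kind exists unless NP = coNP.
- Without any complexity assumption, the necessary condition of [GMS92, (3.6)(b)] is far from sufficient. It can hold when the right-hand side could be multiplied by $\Omega(\log k)$ (Theorem (4.5)).
- For edge connectivity in a connected graph, Stoer's characterization extends to arbitrary types (Theorem (3.8)).
- For node connectivity with equal types, the deficit count and one further condition characterize the facets (Theorem (3.9)).

In the last two cases the conditions can be tested in polynomial time.

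The positive results rest on a reduction to matroid intersection [E70]. The uncrossing argument that produces the matroids is Frank's [F92]. When one side of the cut is a single node, choosing the edges at that node is a source location problem. For node connectivity, such problems are polynomially solvable with uniform demands [NII01], NP-hard with nonuniform demands [IFN07], and hard to approximate within a logarithmic factor [SMF08]. These results do not decide the facet question. Here the number of sources must equal the largest demand, and the solutions must span a hyperplane. Our construction uses cliques to imitate directed edges, a device of Lando and Nutov [LN09].

Section 2 fixes the models. The characterizations are proved in Section 3, and the lower bounds in Section 4.

## 2 Models and Notation

Let $G=(V,E)$ be a graph without loops; parallel edges are allowed. Each node $v$ has a nonnegative integer **type** $r_v$. The largest type, $k$, occurs at least twice. A set $N\subseteq E$ is **feasible** in the edge model (resp., node model) if $(V,N)$ contains $\min\{r_s,r_t\}$ edge-disjoint (resp., internally node-disjoint) $[s,t]$-paths for all distinct nodes $s,t$. As in [GMS92], parallel edges count as node-disjoint paths. The convex hulls of the incidence vectors of feasible sets are $k\mathrm{ECON}(G;r)$ and $k\mathrm{NCON}(G;r)$.

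For disjoint $X,Y\subseteq V$, let $[X:Y]$ be the set of edges between $X$ and $Y$. We put

$$\delta(X):=[X:V\setminus X],\qquad r(X):=\max_{v\in X}r_v,\qquad \mathrm{con}(X):=\min\{r(X),r(V\setminus X)\},$$

with $r(\emptyset)=0$. A **separation** is a partition $(X,S,Y)$ of $V$ in which $X$ and $Y$ are nonempty and $S$ may be empty. By Menger's theorem, a 0/1 vector $x$ is feasible in the edge model if and only if

$$x(\delta(X))\ge \mathrm{con}(X)\quad\text{for all }X\subseteq V. \tag{2.1}$$

It is feasible in the node model if and only if

$$|S|+x([X:Y])\ge\min\{r(X),r(Y)\}\quad\text{for all separations }(X,S,Y). \tag{2.2}$$

The **linear relaxation** of the node model is the set of all $x\in[0,1]^E$ satisfying (2.2).

We assume throughout that the polytope in question is full-dimensional. Equivalently, $E\setminus\{e\}$ is feasible for every edge $e$; see [GMS92, (3.2)].

We study one inequality at a time. Fix a separation $(W,Z,\bar W)$, with $Z=\emptyset$ in the edge model, and consider

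$$x(D)\ge\rho,\qquad\text{where } D:=[W:\bar W],\quad \rho:=\min\{r(W),r(\bar W)\}-|Z|\ge1. \tag{2.3}$$

This is a **cut inequality** if $Z=\emptyset$ and a **node cut inequality** otherwise. A cut inequality with $|\bar W|=1$ is a **degree inequality**. Full-dimensionality implies $|D|>\rho$.

We call $W$ and $\bar W$ the **sides**. The letter $H$ always denotes either $G$ or a graph $G-e$ with $e\in E\setminus D$. For a subset $X$ of a side $T$, let $D[X]$ be the set of edges of $D$ with an end in $X$. Let $\Gamma_H(X)$ be the set of nodes of $(T\cup Z)\setminus X$ adjacent in $H$ to $X$.

## 3 Polyhedral Results

### 3.1 The Face of the Inequality

A **completion** of $H$ is a set $F\subseteq D$ with $|F|=\rho$ such that $(E(H)\setminus D)\cup F$ is feasible. Let $B\subseteq\mathbf R^D$ be the convex hull of the incidence vectors of the completions of $G$. The following lemma holds in both models and for all types.

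**(3.1) Lemma.** Inequality (2.3) defines a facet if and only if $\dim B=|D|-1$ and $G-e$ has a completion for every $e\in E\setminus D$.

**Proof.** Supersets of feasible sets are feasible, so $B$ is the projection of the face of (2.3) onto $\mathbf R^D$. If $G-e$ has a completion, then the face contains two points that differ only in coordinate $e$. Otherwise $x_e=1$ on the whole face.

Hence, if every $G-e$ has a completion, the face has dimension $|E\setminus D|+\dim B$. If one of them has none, its dimension is at most $|E|-2$. $\square$

### 3.2 Deficits and Matroids

In the rest of Section 3 we work either in the edge model with arbitrary types, or in the node model with all types equal to $k$. The **deficit** of a nonempty subset $X$ of a side is

$$\mathrm{def}_H(X):=\begin{cases}\mathrm{con}(X)-|\delta_H(X)\setminus D| & \text{in the edge model,}\\ k-|\Gamma_H(X)| & \text{in the node model.}\end{cases}$$

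We set $\mathrm{def}_H(\emptyset):=0$. Note that $\mathrm{def}_H(T)\ge\rho$ for both sides $T$. A set $F\subseteq D$ **covers** the side $T$ if $|F\cap D[X]|\ge\mathrm{def}_H(X)$ for all $X\subseteq T$.

Consider the following two inequalities for a set function $f$:

$$\begin{aligned}f(X)+f(X')&\le f(X\cap X')+f(X\cup X'),\\ f(X)+f(X')&\le f(X\setminus X')+f(X'\setminus X).\end{aligned}\tag{3.2}$$

For any $X,X'\subseteq V$, the function con satisfies at least one of them [F92]. The cut function of a graph satisfies the reverse of both, and $|\Gamma_H(\cdot)|$ satisfies the reverse of the first. So $\mathrm{def}_H$ satisfies at least one of them whenever $X,X'$ are intersecting subsets of one side.

The next lemma shows that, for sets of exactly $\rho$ edges, the two sides can be examined separately.

**(3.3) Lemma.** Let $F\subseteq D$ and $N:=(E(H)\setminus D)\cup F$. If $N$ is feasible, then $F$ covers both sides. The converse holds if $|F|=\rho$.

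**Proof.** In the edge model, let $d$ be the cut function of $(V,N)$. Covering both sides means that $d(X)\ge\mathrm{con}(X)$ for every $X$ contained in a side. This proves the first claim.

For the converse, let $X\subseteq V$ be arbitrary. Each of the sets $X\cap W$, $V\setminus(X\cup W)$, $X\setminus W$ and $W\setminus X$ lies in a side. Applying to $X$ and $W$ the inequality of (3.2) that holds for con, we get
$$d(X)+d(W)\ge\mathrm{con}(X)+\mathrm{con}(W).$$
Since $d(W)=\rho=\mathrm{con}(W)$, inequality (2.1) follows.

In the node model, the first claim is (2.2) with $S=\Gamma_H(X)$. For the converse, suppose that a separation $(X,S,Y)$ has $|S|+|N\cap[X:Y]|<k$. As $E(H)$ is feasible, $[X:Y]$ contains an edge of $D$. By symmetry we may assume that $X_1:=X\cap W$ and $Y_1:=Y\cap\bar W$ are nonempty. Put
$$a:=|N\cap[X_1:Y\cap(W\cup Z)]|,\quad b:=|N\cap[Y_1:X\cap(\bar W\cup Z)]|,\quad c:=|F\cap[X_1:Y_1]|.$$
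These numbers count disjoint subsets of $N\cap[X:Y]$. Moreover,
$$|\Gamma_H(X_1)|\le|S\cap W|+|Z\setminus Y|+a,\qquad |\Gamma_H(Y_1)|\le|S\cap\bar W|+|Z\setminus X|+b.$$
We have $|Z\setminus X|+|Z\setminus Y|=|Z|+|S\cap Z|$ and $\rho=k-|Z|$. Therefore
$$\rho+c\ \ge\ |F\cap D[X_1]|+|F\cap D[Y_1]|\ \ge\ k+\rho-|S|-a-b.$$
So $|S|+a+b+c\ge k$, a contradiction. $\square$

For a side $T$ and $Y\subseteq D$, define
$$g_T(Y):=\max\ \sum_{i}\bigl(\mathrm{def}_H(X_i)-|D[X_i]\setminus Y|\bigr),$$
where the maximum is over all families, possibly empty, of pairwise disjoint sets $X_i\subseteq T$.

**(3.4) Lemma.** The complements in $D$ of the covers of $T$ are the independent sets of a matroid with rank function $|Y|-g_T(Y)$.

**Proof.** The set $D$ is a cover by Lemma (3.3), and supersets of covers are covers. Fix $Y\subseteq D$, and let $F$ be minimal among the covers containing $D\setminus Y$. It suffices to show that $|F\cap Y|=g_T(Y)$, since then all maximal independent subsets of $Y$ have the stated size. The inequality "$\ge$" is immediate.

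Call $X\subseteq T$ tight if $|F\cap D[X]|=\mathrm{def}_H(X)$. By minimality, every edge of $F\cap Y$ has an end in a tight set. Among the families of tight sets that contain an end of every edge of $F\cap Y$, choose one with $\sum_i|X_i|$ minimum.

Suppose that two members $X,X'$ intersect. If the first inequality of (3.2) holds, then $X\cup X'$ is tight. If the second holds, then $X\setminus X'$ and $X'\setminus X$ are tight and no edge of $F$ has an end in $X\cap X'$. In both cases we obtain a family with a smaller sum. So the members are disjoint, and
$$|F\cap Y|=\sum_i\bigl(\mathrm{def}_H(X_i)-|D[X_i]\setminus Y|\bigr)\le g_T(Y).\qquad\square$$

We say that $H$ satisfies the **deficit condition** if

$$\sum_{i=1}^p\mathrm{def}_H(W_i)+\sum_{j=1}^q\mathrm{def}_H(U_j)-\Bigl|\Bigl[\bigcup_{i} W_i:\bigcup_{j} U_j\Bigr]\Bigr|\le\rho \tag{3.5}$$

for all pairwise disjoint $W_1,\dots,W_p\subseteq W$ and all pairwise disjoint $U_1,\dots,U_q\subseteq\bar W$, with $p,q\ge0$.

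We use Edmonds' theorem [E70] for two matroids on $D$ with rank functions $\varrho_1,\varrho_2$. The largest common independent set has size $\min_Y(\varrho_1(Y)+\varrho_2(D\setminus Y))$. The convex hull of the common independent sets is given by $x\ge0$ and $x(Y)\le\varrho_i(Y)$ for all $Y$ and $i$.

**(3.6) Lemma.** $H$ has a completion if and only if it satisfies the deficit condition. If $G$ has a completion, then, with $H=G$,

$$\begin{aligned}B&=\{x\mid x(D)=\rho,\ x(Y)\ge g_T(Y)\text{ for both sides }T\text{ and all }Y\subseteq D\}\\ &=\{x\in[0,1]^D\mid x(D)=\rho,\ x(D[X])\ge\mathrm{def}_G(X)\text{ for all subsets }X\text{ of a side}\}.\end{aligned}\tag{3.7}$$

**Proof.** By Lemmas (3.3) and (3.4), the completions are the complements of the common independent sets of size $|D|-\rho$. Such a set exists if and only if $g_W(Y)+g_{\bar W}(D\setminus Y)\le\rho$ for all $Y$. For fixed families $(W_i)$ and $(U_j)$, the minimum over $Y$ of
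$$\Bigl|D\Bigl[\bigcup W_i\Bigr]\setminus Y\Bigr|+\Bigl|D\Bigl[\bigcup U_j\Bigr]\cap Y\Bigr|$$
is $|[\bigcup W_i:\bigcup U_j]|$. This gives (3.5).

If a completion exists, then $g_T(D)=\rho$ for both sides, because $\mathrm{def}_G(T)\ge\rho$. Edmonds' description, after complementation, is the first line of (3.7) together with $x\le1$. These bounds are redundant, as $g_T(D\setminus\{f\})\ge\rho-1$ for all $f\in D$. The system in the second line is valid for $B$ and implies the first. $\square$

### 3.3 Edge Connectivity with Arbitrary Types

**(3.8) Theorem.** Let $G$ be connected, let $r$ be arbitrary, and let $k\mathrm{ECON}(G;r)$ be full-dimensional. A cut inequality $x(\delta(W))\ge\mathrm{con}(W)$ with $\mathrm{con}(W)\ge1$ defines a facet if and only if

(a) $G[W]$ and $G[\bar W]$ are connected, and

(b) $G$ and all graphs $G-e$, $e\in E\setminus D$, satisfy the deficit condition.

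**Proof.** Condition (b) is necessary by Lemmas (3.1) and (3.6). Suppose that $G[T]$ is disconnected for a side $T$. Let $X$ be a component containing a node of type at least $\rho$. Then $\delta(X)=D[X]$ and $\mathrm{con}(X)\ge\rho$, so every completion lies in $D[X]$. Since $G$ is connected, some edge $f\in D$ has an end in another component. Thus $x_f=0$ on $B$, and $\dim B<|D|-1$.

Now assume (a) and (b). For each nonempty proper subset $X$ of a side $T$, pick an edge $e$ of $G[T]$ leaving $X$. A completion of $G-e$ has at least $\mathrm{def}_G(X)+1$ edges in $D[X]$. Hence the average $x$ of all completions of $G$ satisfies $x(D[X])>\mathrm{def}_G(X)$ for all these sets $X$.

Move $x$ slightly toward the vector whose entries all equal $\rho/|D|$. The new point also satisfies $0<x_f<1$ for all $f\in D$. By the second line of (3.7), $\dim B=|D|-1$, and Lemma (3.1) applies. $\square$

Sets of negative deficit can be omitted from (3.5). In the edge model, (3.5) holds automatically when one of the sets is a whole side. So for equal types, Theorem (3.8) is Stoer's theorem.

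### 3.4 Node Connectivity with Equal Types

**(3.9) Theorem.** Let $r_v=k$ for all $v$, and let $k\mathrm{NCON}(G;r)$ be full-dimensional. The cut or node cut inequality (2.3) defines a facet if and only if

(a) $G$ and all graphs $G-e$, $e\in E\setminus D$, satisfy the deficit condition, and

(b) $g_T(Y)+g_{T'}(D\setminus Y)<\rho$ for all $\emptyset\ne Y\subsetneq D$ and all $T,T'\in\{W,\bar W\}$, equal or not, where $g$ is taken in $G$.

**Proof.** By Lemmas (3.1) and (3.6), it suffices to assume $B\ne\emptyset$ and to show that (b) is equivalent to $\dim B=|D|-1$. If (b) fails for $Y$, then $x(Y)=g_T(Y)$ on $B$. This equation is independent of $x(D)=\rho$.

Conversely, suppose that $\dim B<|D|-1$, and let $x$ lie in the relative interior of $B$. Put $L_T:=\{Y\mid x(Y)=g_T(Y)\}$. The function $g_T$ is supermodular by Lemma (3.4). So $L_T$ is closed under union and intersection, and it contains $\emptyset$ and $D$. By (3.7), at least one of the two families has a further member. We look for a set $\emptyset\ne Y\subsetneq D$ such that each of $Y$ and $D\setminus Y$ belongs to one of the families. Such a set violates (b).

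The inequalities that are tight at $x$ hold with equality on all of $B$. So there is no vector $d$ with $d(D)=0$ and $d(Y)\ge0$ for all $Y\in L_W\cup L_{\bar W}$, with at least one strict inequality. By Stiemke's theorem of the alternative, there are numbers $\lambda_{T,Y}>0$ such that the vectors
$$c_T:=\sum_{Y\in L_T}\lambda_{T,Y}\,\chi^Y$$
have a sum $c_W+c_{\bar W}$ that is constant on $D$.

Let $M_T(f)$ be the smallest member of $L_T$ containing $f$. If $f'\in M_T(f)$, then $c_T(f')\ge c_T(f)$, and equality implies $f\in M_T(f')$. In particular, every set $\{f\mid c_T(f)\ge\alpha\}$ is a union of sets $M_T(f)$ and belongs to $L_T$.

If $c_W$ is not constant, let $Y$ be the set on which it is largest. Then $Y\in L_W$ and $D\setminus Y\in L_{\bar W}$.

Otherwise both vectors are constant. Take any $Y\in L_T$ other than $\emptyset$ and $D$. For $f\notin Y$, the set $M_T(f)$ misses $Y$, since $f'\in M_T(f)\cap Y$ would give $f\in M_T(f')\subseteq Y$. Hence $D\setminus Y\in L_T$. $\square$

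Condition (b) cannot be dropped. Let $k\ge2$ and $Z=\emptyset$, let both sides be cliques on $k+2$ nodes, and join $k$ nodes of $W$ to all of $\bar W$. Every matching of size $k$ in $D$ is a completion of every $H$, so (a) holds. But every completion has exactly one edge at each of the $k$ nodes.

**(3.10) Corollary.** In the situations of Theorems (3.8) and (3.9), one can decide in polynomial time whether (2.3) defines a facet, even when $k$ is part of the input.

**Proof.** We first test whether $F$ covers $T$. In the edge model, shrink the other side to a node of type $r(V\setminus T)$ and check feasibility by maximum flows. In the node model, minimize the submodular function $|\Gamma_H(X)|+|F\cap D[X]|$ over the sets $X\subseteq T$ containing $v$, for each $v\in T$.

With these tests, weighted matroid intersection finds completions and optimizes linear functions over $B$ in polynomial time. An optimization oracle yields $\dim B$ in polynomial time [GLS88]. Now apply Lemma (3.1). $\square$

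## 4 Lower Bounds for Node Connectivity with Two Types

We now work in the node model and show that lowering some types by one destroys the structure of Section 3.

### 4.1 The Construction

Let $\mathcal A$ be a nonempty family of nonempty subsets of a finite set $U$. Let $h$ be the smallest size of a **hitting set**, that is, a subset of $U$ meeting every member of $\mathcal A$. Let $\tau$ and $z$ be integers with $1\le\tau\le|U|$ and $z\ge0$.

Let $I$ be the disjoint union of $U$ and $\mathcal A$. Define subsets of $I$ by $\mathrm{cl}(u):=\{u\}$ for $u\in U$, and $\mathrm{cl}(A):=\{A\}\cup A$ for $A\in\mathcal A$. Put
$$n:=|I|,\qquad m:=3n,\qquad \rho:=m\tau+1,\qquad k:=\rho+z.$$

The simple graph $G$ has the following nodes:

- triples $P^i_a$ and $C^i_a$, for $i=1,\dots,m$ and $a\in I$;
- a set $C_0$ of $k-1-3n\ge z$ nodes, containing a set $Z$ of $z$ nodes;
- a set $\bar W$ of $k+2$ nodes. If $z=0$, we also allow $\bar W$ to be a single node.

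We write
$$P^i:=\bigcup_{a\in I}P^i_a,\qquad C:=C_0\cup\bigcup_{i,a}C^i_a,\qquad Q:=\bigcup_i\bigcup_{u\in U}P^i_u.$$
The edges are as follows:

- $C$, $\bar W\cup Z$ and all the sets $P^i$ are cliques;
- every $P^i$ is completely joined to $C_0$;
- $P^i_a$ is completely joined to $C^i_b$ for every $b\in\mathrm{cl}(a)$;
- $Q$ is completely joined to $\bar W$.

The nodes of $Q$ have type $k-1$, and all other nodes have type $k$. With $W:=V\setminus(\bar W\cup Z)$ we have $D=[Q:\bar W]$, and (2.3) reads $x(D)\ge\rho$. Note that $|C|\ge k+2$ and $|Q|=3m|U|\ge\rho+2$. For $A\in\mathcal A$, put
$$X^i_A:=\bigcup_{b\in\mathrm{cl}(A)}P^i_b.$$

**(4.1) Lemma.** We have $|\Gamma_G(X^i_A)|=k-1$. For every $H$ and every nonempty $X\subseteq P^i$, we have $|\Gamma_H(X)|\ge k-1$. If equality holds and $X$ contains a node of type $k$, then $X\supseteq X^i_A$ for some $A\in\mathcal A$.

**Proof.** Let $J$ be the union of the sets $\mathrm{cl}(a)$ with $X\cap P^i_a\ne\emptyset$. Then $X\subseteq\bigcup_{b\in J}P^i_b$. The set $\Gamma_G(X)$ consists of $P^i\setminus X$, of $C_0$, and of the triples $C^i_b$ with $b\in J$. Hence
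$$|\Gamma_G(X)|=k-1+(3|J|-|X|)\ge k-1.$$
Equality holds exactly when $X=\bigcup_{b\in J}P^i_b$. In particular it holds for $X^i_A$.

If $|\Gamma_G(X)|\ge k+1$, then $|\Gamma_H(X)|\ge k$. Otherwise $X$ contains at least two nodes of each triple $P^i_b$ with $b\in J$. Every node of $\Gamma_G(X)$ then has two neighbors in $X$, so $\Gamma_H(X)=\Gamma_G(X)$.

Finally, a node of type $k$ in $X$ lies in some $P^i_A$, and then $\mathrm{cl}(A)\subseteq J$. $\square$

A **linking set** is a set of $\rho$ edges of $D$ with distinct ends in $Q$ and, if $|\bar W|>1$, distinct ends in $\bar W$. We state the feasibility criterion for fractional vectors, since Section 4.3 needs this form.

**(4.2) Lemma.** Let $y\in[0,1]^E$ equal 1 on $E(H)\setminus D$ and 0 on $E\setminus E(H)$. Suppose that

(i) $y(D[X^i_A])\ge1$ for all $i$ and $A$, and

(ii) on $D$, the vector $y$ dominates a convex combination of incidence vectors of linking sets.

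Then $y$ satisfies (2.2).

**Proof.** Suppose that a separation $(X,S,Y)$ has
$$\nu:=|S|+y([X:Y])<\min\{r(X),r(Y)\}\le k.$$
A clique on at least $k+2$ nodes remains $k$-connected when one edge is deleted. So neither $C$ nor $\bar W\cup Z$ meets both $X$ and $Y$; this is trivial when $\bar W\cup Z$ is a single node. By symmetry, assume $X\cap C=\emptyset$.

*Case 1: $X$ meets $\bar W$.* Then $Y$ misses $\bar W\cup Z$, and so $Z\subseteq S$. Let $F$ be a linking set. In $H$ there is a perfect matching between $P^i_u$ and $C^i_u$ for all $i$ and $u$. These matchings extend the edges of $F$ to $\rho$ paths of length two from $\bar W$ to $C\setminus Z$. The paths are disjoint, except that they share their first node, which lies in $X$, if $|\bar W|=1$.

Each path starts outside $Y$ and ends outside $X$. So it contains a node of $S\setminus Z$ or an edge of $[X:Y]$. Thus $|S|$, plus the number of edges of $(E(H)\setminus D)\cup F$ in $[X:Y]$, is at least $z+\rho=k$. Averaging over the linking sets in (ii) gives $\nu\ge k$, a contradiction.

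*Case 2: $X\subseteq P^1\cup\dots\cup P^m$.* Choose $i$ such that $X':=X\cap P^i$ contains a node of type $r(X)$. The set $\Gamma_H(X')$ is disjoint from $X$. Each of its nodes lies in $S$ or is joined to $X'$ by an edge of $[X:Y]$ with $y$-value 1. Hence $\nu\ge|\Gamma_H(X')|\ge k-1$.

It follows that $r(X)=k$ and $|\Gamma_H(X')|=k-1$. By Lemma (4.1), $X'$ contains some $X^i_A$. If $S$ meets $\bar W$, this contributes one more unit to $\nu$. Otherwise $\bar W\subseteq Y$, and $D[X^i_A]$ contributes one more unit by (i). Again $\nu\ge k$, a contradiction. $\square$

**(4.3) Proposition.** For the instance just constructed:

(a) $k\mathrm{NCON}(G;r)$ is full-dimensional;

(b) every feasible set contains at least $mh$ edges of $D$;

(c) if $h\le\tau$, then $x(D)\ge\rho$ defines a facet; otherwise its face is empty.

**Proof.** (a) For every edge $e$, the incidence vector of $E\setminus\{e\}$ satisfies the assumptions of Lemma (4.2). Indeed, $|D[X^i_A]|\ge3$, and some linking set avoids $e$ because $|Q|>\rho$.

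(b) Apply (2.2) with $X=X^i_A$ and $S=\Gamma_G(X^i_A)$. It shows that every feasible set $N$ contains an edge of $D[X^i_A]$. So, for each $i$, the elements $u$ for which $N\cap D[P^i_u]\neq\emptyset$ form a hitting set.

(c) If $h>\tau$, then $mh\ge m\tau+m>\rho$, and the face is empty by (b).

Let $h\le\tau$, and take a hitting set $U_0$ with exactly $\tau$ elements. Let $f,f'\in D$ be distinct. For every $i$ and every $u\in U_0$, choose a node of the triple $P^i_u$ that is not an end of $f$ or $f'$. Join these $\rho-1$ nodes to $\bar W$ by a set $F_0\subseteq D$ with one edge at each. If $|\bar W|>1$, use distinct nodes of $\bar W$ that are not ends of $f$ or $f'$.

Then $F_0\cup\{f\}$ and $F_0\cup\{f'\}$ are linking sets satisfying (4.2)(i). So they are completions of every $H$. Since $f$ and $f'$ were arbitrary, $\dim B=|D|-1$. Lemma (3.1) finishes the proof. $\square$

### 4.2 Hardness of Recognizing Facets

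**(4.4) Theorem.** Fix $z\ge0$. Consider instances in which $G$ is simple, all types are $k-1$ or $k$, the number $k$ is part of the input, and $k\mathrm{NCON}(G;r)$ is full-dimensional.

(a) It is NP-complete to decide whether a given inequality (2.3) with $|Z|=z$ defines a facet.

(b) There is a constant $\gamma>0$ such that it is NP-hard to distinguish the case in which (2.3) defines a facet from the case in which $x(D)\ge\gamma\rho\ln k$ is valid and the face of (2.3) is empty.

For $z=0$, both statements hold already for degree inequalities.

**Proof.** A list of $|E|$ affinely independent feasible sets, each with $\rho$ edges in $D$, certifies a facet. So the problem is in NP. The construction takes polynomial time, and deciding whether $h\le\tau$ is NP-complete [K72]. Proposition (4.3) now gives (a).

For (b) we use the hardness of approximating set cover [RS97, DS14] in the following form. There is a constant $\beta>0$ such that it is NP-hard to distinguish $h\le\tau$ from $h\ge\beta\tau\ln n$, where $n=|U|+|\mathcal A|$. We may assume that $n$ is large enough that $\beta\ln n>1$ and $k\le3n^2+1+z\le n^3$.

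In the first case we have a facet. In the second the face is empty, and every feasible set has at least
$$mh\ \ge\ \beta(\rho-1)\ln n\ \ge\ \frac{\beta}{6}\,\rho\ln k$$
edges in $D$. $\square$

Suppose that the facets were characterized by conditions whose failure always has a short, efficiently checkable witness, as in Theorems (3.8) and (3.9). Then the problem in (4.4)(a) would be in coNP, and NP = coNP would follow.

### 4.3 An Explicit Family

The necessary condition of [GMS92, (3.6)(b)] is inequality (3.5) for all graphs $G-e$ with $e\notin D$ and for proper subsets of the sides. In it, the deficit is replaced by
$$\mathrm{ndef}_H(X):=\max\{0,\ \mathrm{con}(X)-|\Gamma_H(X)|\}.$$
The next theorem shows that this condition is not sufficient. Neither is any other condition that is satisfied whenever (2.3) defines a facet of the linear relaxation.

**(4.5) Theorem.** Let $d\ge3$ and $z\ge0$, and put $\rho=12\cdot2^d-11$ and $k=\rho+z$. There are a simple graph with types $k-1$ and $k$, for which $k\mathrm{NCON}(G;r)$ is full-dimensional, and an inequality (2.3) with $|Z|=z$ such that

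(a) the inequality defines a facet of the linear relaxation;

(b) the necessary condition of [GMS92, (3.6)(b)] holds;

(c) every feasible set has at least $\frac d2(\rho-1)>\frac12(\rho-1)\log_2(\rho/12)$ edges in $D$.

For $z=0$ the inequality can be chosen to be a degree inequality.

**Proof.** We use the standard integrality gap example for set cover. Let $U$ be the set of nonzero vectors of $\mathrm{GF}(2)^d$. Let $\mathcal A$ consist of the sets $\{u\mid a^Tu=1\}$ with $a\ne0$. A subset of $U$ is a hitting set exactly when it spans $\mathrm{GF}(2)^d$, so $h=d$.

Apply the construction with $\tau=2$. Then $m=6(2^d-1)$ and $\rho=2m+1=12\cdot2^d-11$. Proposition (4.3) gives full-dimensionality and (c).

Let $y_f:=\rho/|D|$ for all $f\in D$. Every member of $\mathcal A$ contains more than half of $U$, so
$$y(D[X^i_A])>\frac{\rho}{2m}>1.$$
The $y$-degree of a node of $Q$ is $\rho/|Q|<1$. If $|\bar W|>1$, the $y$-degree of a node of $\bar W$ is $\rho/(k+2)<1$. By the integrality of network flows, a nonnegative vector on $D$ with sum $\rho$ and with these degrees at most 1 is a convex combination of linking sets.

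Thus $y$, and every sufficiently close vector on $D$ with sum $\rho$, satisfies the assumptions of Lemma (4.2) when extended to $E$ for any $H$. The face of the linear relaxation therefore has dimension $(|D|-1)+|E\setminus D|$. This proves (a).

Both sides contain nodes of type $k$. So (2.2), applied to the extension of $y$ with $S=\Gamma_H(X)$, gives $\mathrm{ndef}_H(X)\le y(D[X])$ for every subset $X$ of a side. Consequently,
$$\sum_i\mathrm{ndef}_H(W_i)+\sum_j\mathrm{ndef}_H(U_j)\ \le\ y(D)+y\Bigl(\Bigl[\bigcup W_i:\bigcup U_j\Bigr]\Bigr)\ \le\ \rho+\Bigl|\Bigl[\bigcup W_i:\bigcup U_j\Bigr]\Bigr|.$$
This is (b). $\square$

### 4.4 Further Remarks

The proofs in this section use only that the nodes of $Q$ have type less than $k$. Theorems (4.4) and (4.5) therefore also hold with types $0$ and $k$.

In Theorem (4.4), $k$ cannot be fixed unless P = NP. There are at most $|E|^k$ candidate completions, so for fixed $k$ Lemma (3.1) gives a polynomial test by enumeration. We do not know whether the factor $\log k$ in Theorem (4.5) is the largest possible.
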